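# A Short Proof of Megiddo's Theorem on Optimal Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear program in standard form with linearly independent rows. Megiddo proved that optimal solutions of the program and its dual can be converted, in strongly polynomial time, into a basis that is optimal for both. We prove this with one lemma of linear algebra and one loop: choose a basis greedily and, if it is not optimal, move toward its basic solutions until another coordinate vanishes. There are no separate primal and dual steps, no null vectors to find and no pivot rules. We also derive Megiddo's converse theorem, on algorithms that receive only one of the two solutions, from a single system of inequalities.

Subject classification: Linear programming, theory and algorithms

## Introduction

A basis of a linear program determines a primal solution and a dual solution, and it is called *optimal* if both are optimal. Interior point methods do not in general produce such a basis, so it has to be recovered from their output. Megiddo [7] proved two theorems on the complexity of this task.

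In both theorems, bases refer to programs in standard form with linearly independent rows. An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the dimensions of the program and, on rational input, all its numbers have size polynomial in the size of the input.

**Theorem 0.1** (Megiddo). *Suppose that an optimal basis can always be computed in strongly polynomial time from a program and a primal-optimal solution. Then all linear programs can be solved in strongly polynomial time. The same holds with "dual-optimal" in place of "primal-optimal".*

**Theorem 0.2** (Megiddo). *An optimal basis can be computed in strongly polynomial time from a program, any primal-optimal solution and any dual-optimal solution.*

Our main purpose is to simplify the proof of Theorem 0.2. The simplest earlier argument we know is Megiddo's own, in the three-part arrangement described by Liu and Lu [6, Section 3.1]. One loop moves the primal solution to a vertex. A second loop moves the dual solution to a vertex. Finally, a basis is selected by tests of linear independence. Each loop needs its own homogeneous system to supply a direction, a reason why the motion is eventually blocked, a ratio test and a termination argument.

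We show that the final selection, repeated with a single ratio test, does the whole job. It can be applied to optimal solutions that are not vertices. If the selected basis is not optimal, its basic solutions supply the direction, and their infeasibility is the reason the motion is blocked.

Both ingredients have precedents. The closest is the procedure of Andersen and Ye [1], which combines pivoting with weighted averages of a basic solution and the given solution (see also the account in [6]). Fukuda and Terlaky [3] use related techniques to construct short pivot sequences. Choosing a *starting* basis from the zero pattern of the given solutions is common in implementations [2, 8]. What we have not found elsewhere is the observation that choosing the basis afresh in every round, as in Lemma 1.1, lets one averaging step serve both problems, with no pivots to analyze.

A recent preprint of Li, Tang and Fang [5], building on work that they credit to OpenAI, presents a strongly polynomial algorithm for general linear programming with a large exponent. This would give the conclusion of Theorem 0.1 unconditionally. We make no use of it.

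Section 1 contains the proofs, and Section 2 comments on the running time.

## 1. The results

Let $A\in R^{m\times n}$ have rank $m$ and columns $A_1,\dots,A_n$. The primal and dual problems are

$$(P)\qquad \max\{c^Tx : Ax=b,\ x\ge 0\},$$

$$(D)\qquad \min\{b^Ty : A^Ty\ge c\}.$$

We use the following textbook facts [9], the last one only for Theorem 0.1.

* *Elimination.* Gaussian elimination is strongly polynomial.
* *Duality.* Feasible $x$ and $y$ satisfy $c^Tx\le b^Ty$, with equality if and only if both are optimal. Problem $(P)$ has an optimal solution if and only if both problems are feasible, and then $(D)$ has one too.
* *Farkas' lemma.* Problem $(P)$ is infeasible if and only if some $y$ satisfies $A^Ty\ge0$ and $b^Ty<0$. Problem $(D)$ is infeasible if and only if some $x\ge0$ satisfies $Ax=0$ and $c^Tx>0$.

Call a vector $z=(x,s)\in R^{2n}$ a *pair* if $Ax=b$ and $s=A^Ty-c$ for some $y$, which is then unique. No signs are prescribed, so the pairs form an affine space. Call a pair *optimal* if $x$ and $y$ are both optimal. Since $b^Ty-c^Tx=x^Ts$, this means that $z\ge0$ and $x_js_j=0$ for all $j$. Write $\operatorname{supp}z=\{i: z_i\neq0\}$. The support of an optimal pair thus has at most $n$ elements, and

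$$\text{a nonnegative pair whose support lies in that of an optimal pair is optimal.}\tag{1}$$

A *basis* $B$ consists of $m$ linearly independent columns of $A$. *The pair of $B$* is the unique pair $(\bar x,\bar s)$ with $\bar x_j=0$ for the columns outside $B$ and $\bar s_j=0$ for the columns in $B$. It is given by $\bar x_B=B^{-1}b$ and $\bar y=(B^T)^{-1}c_B$. A basis is optimal exactly when its pair is.

For an optimal pair $z=(x,s)$, let $X$ be the set of columns with $x_j>0$ and $Y$ the set of columns with $s_j=0$, so that $X\subseteq Y$. Scan the columns of $X$, then the rest of $Y$, then the rest of $A$, and keep each column that is not in the span of its predecessors. We call the result $B$ a *greedy basis* for $z$. It is found by one Gaussian elimination. By construction, $B\cap X$ spans $X$ and $B\cap Y$ spans $Y$.

**Lemma 1.1.** *If $z$ is an optimal pair and $w$ is the pair of a greedy basis for $z$, then $\operatorname{supp}w\subseteq\operatorname{supp}z$.*

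*Proof:* Let $z=(x,s)$ and $w=(\bar x,\bar s)$. The vector $b=Ax$ lies in the span of $X$, so its expansion in $B$ uses only $B\cap X$. Hence $\bar x_j=0$ whenever $x_j=0$.

The difference $\bar s_j-s_j=(\bar y-y)^TA_j$ is a linear function of $A_j$. It vanishes on $B\cap Y$, where both terms are zero, and therefore on all of $Y$. Hence $\bar s_j=0$ whenever $s_j=0$. ∎

*Proof of Theorem 0.2:* Start with the pair $z$ of the given solutions, and repeat the following two steps.

1. Compute a greedy basis $B$ for $z$, and its pair $w$. If $w\ge0$, return $B$.
2. Choose $k\in\operatorname{supp}z$ minimizing $w_k/z_k$, and replace $z$ by

$$z'=\frac{z_k\,w-w_k\,z}{z_k-w_k}\,.\tag{2}$$

Assume that $z$ is optimal at the start of a round. If $w\ge0$, then $B$ is optimal by the lemma and (1).

Otherwise $w$ has a negative coordinate, which lies in $\operatorname{supp}z$ by the lemma. Thus $w_k<0<z_k$, so $z'$ is a convex combination of $w$ and $z$, and hence a pair. By the choice of $k$, we have $z'_i\ge0$ for $i\in\operatorname{supp}z$. By the lemma, $z'_i=0$ for all other $i$. So $z'$ is optimal by (1), and its support is smaller because $z'_k=0$. The algorithm therefore stops after at most $n$ replacements, having used $O(m^2n^2)$ operations.

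It remains to bound the numbers on rational input. Each $w$ is computed from $A,b,c$ and a choice of columns alone. Hence $(w,1)$ has a positive multiple $W$ with integer entries of at most $q$ bits, where $q$ is polynomial in the input size and independent of the round. If $Z$ is an integral positive multiple of $(z,1)$, then by (2), $Z_kW-W_kZ$ is an integral positive multiple of $(z',1)$. So the integers representing $z$ gain at most $q+1$ bits per round. ∎

Every constraint that is tight at the given $x$ or $y$ is still tight at the end. In particular, if either solution is a vertex, the final basis reproduces it.

For Theorem 0.1 we keep Megiddo's idea of making the zero vector optimal in an auxiliary problem. We apply it to a normalized form of the homogeneous system of Goldman and Tucker [4]. This replaces the two successive reductions of [7] and does not need Theorem 0.2.

*Proof of Theorem 0.1:* By adding slacks, splitting free variables and applying Gaussian elimination, we either find a given program infeasible or bring it to the form $(P)$. Consider the system

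$$(H)\qquad Ax=\tau b,\quad A^Ty\ge\tau c,\quad c^Tx-b^Ty\ge1-\tau,\quad x\ge0,\quad 0\le\tau\le1 .$$

This system always has a solution. If $(P)$ and $(D)$ are both feasible, take optimal solutions and $\tau=1$. Otherwise, scale the vector $x$ or $y$ given by Farkas' lemma and set the other variables to zero.

Any solution of $(H)$ settles $(P)$. If $\tau>0$, then $x/\tau$ and $y/\tau$ are feasible and $c^Tx\ge b^Ty$, so both are optimal. If $\tau=0$, then $c^Tx>0$ or $b^Ty<0$, so $(D)$ or $(P)$ is infeasible, and $(P)$ has no optimal solution. In that case, repeating the procedure with $c=0$ tells whether $(P)$ is infeasible or unbounded.

To solve $(H)$, split $y$ and the equations so that the system reads $Gu\ge h$, $u\ge0$, where $G$ has $O(m+n)$ rows and columns. The programs

$$(Q_1)\qquad \max\{h^Tv : G^Tv+v'=0,\ \ v,v'\ge0\},$$

$$(Q_2)\qquad \max\{0 : Gu-u'=h,\ \ u,u'\ge0\}$$

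are in standard form with independent rows. Both the dual of $(Q_1)$ and $(Q_2)$ itself ask for a solution of $(H)$, with objective zero. Hence both programs have optimal value $0$, and the zero vector is primal-optimal for $(Q_1)$ and dual-optimal for $(Q_2)$.

Give the zero vector to the assumed algorithm, with $(Q_1)$ if it expects a primal solution and with $(Q_2)$ if it expects a dual one. The optimal basis it returns yields a solution of $(H)$ by one Gaussian elimination. ∎

If $(P)$ has an optimal solution and an optimal basis is wanted as well, one further call to the assumed algorithm provides it.

## 2. Conclusion

Theorem 0.2 rests on one fact: the pair of a greedy basis vanishes wherever the given optimal pair does. Once this is known, the loop does not distinguish primal coordinates from dual ones.

Megiddo's procedure takes at most $n$ pivots. Although the theorem does not require it, the same bound holds here after the first elimination. Keep the columns in a list, in the order of the scan. After each replacement, move the columns that have left $X$ or entered $Y$ into the middle part $Y\setminus X$, one at a time. No column ever leaves that part, so there are at most $n$ moves.

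Suppose $A_j$ is moved. A column outside the span of $A_j$ and its own predecessors is kept wherever $A_j$ stands. Such columns, together with $A_j$, span $R^m$, so there are at least $m-1$ of them. The move therefore exchanges at most one column of $B$.

The $r$-th column kept by the scan stands at the first position where the rank reaches $r$. So the scan selects the unique basis with the least sum of positions, and the exchange, if there is one, is found by inspecting the nonzero entries of the tableau $B^{-1}A$. In this form the algorithm uses one elimination and at most $n$ pivots, for $O(mn^2)$ operations in all.

## References

[1] E. D. Andersen and Y. Ye, "Combining interior-point and pivoting algorithms for linear programming," *Management Science* **42** (1996), 1719–1731.

[2] R. E. Bixby and M. J. Saltzman, "Recovering an optimal LP basis from an interior point solution," *Operations Research Letters* **15** (1994), 169–178.

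[3] K. Fukuda and T. Terlaky, "On the existence of a short admissible pivot sequence for feasibility and linear optimization problems," *Pure Mathematics and Applications* **10**, no. 4 (2000).

[4] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*, Annals of Mathematics Studies 38, Princeton University Press, 1956, 53–97.

[5] Y. Li, J. Tang and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390, 2026.

[6] T. Liu and H. Lu, "A new crossover algorithm for LP inspired by the spiral dynamic of PDHG," arXiv:2409.14715, 2024.

[7] N. Megiddo, "On finding primal- and dual-optimal bases," *ORSA Journal on Computing* **3** (1991), 63–65.

[8] E. Rothberg, "Backing PDHG into a corner," arXiv:2511.13894, 2025.

[9] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, New York, 1986.
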